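\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Obs}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}
\title{A short proof of local robust Stackelberg controllability\\ for the Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of robust Stackelberg null controllability for the Navier--Stokes system in dimensions two and three, in the setting of Montoya and de Teresa. The leader's region meets the observation region, the initial velocity is small, and the follower's target has a finite weighted norm. The two penalty parameters are large, with thresholds that depend on a bound for that norm. The proof needs no Carleman inequality for a coupled system and no minimax theorem. The two optimality equations are controlled separately, the second control is replaced by an explicit oscillation of the leader, and the saddle point is read off from an identity.
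\end{abstract}
MSC 35Q30, 35Q93, 49J35, 91A65, 93B05

\section{Introduction}

A robust control is one designed against the least favourable value of an unknown disturbance. Control and disturbance are then the players of a zero--sum game, and the object sought is a saddle point. In a Stackelberg strategy a further control, the leader, is announced first and pursues its own goal, knowing how these players will react. The goal considered here is to bring a viscous incompressible fluid to rest.

Let $\Omega\subset\mathbb{R}^N$, $N\in\{2,3\}$, be a smooth bounded domain, let $T>0$ and put $Q=\Omega\times(0,T)$. Let $\omega,\Oc\subset\Omega$ be nonempty open sets, and let $\chi_\Oc\in C^\infty(\overline\Omega)$ be nonnegative with support $\overline\Oc$. The state equation is
\begin{equation}\label{NS}
\left\{\begin{array}{ll}
y_t-\Delta y+(y\cdot\nabla)y+\nabla p=h1_\omega+v\chi_\Oc+\psi,\qquad \nabla\cdot y=0&\text{in }Q,\\
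y=0&\text{on }\partial\Omega\times(0,T),\\
y(\cdot,0)=y_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
with leader $h\in L^2(\omega\times(0,T))^N$, follower $v\in L^2(\Oc\times(0,T))^N$ and disturbance $\psi\in L^2(Q)^N$. Functions given on a subset of $Q$ are extended by zero.

Robust control of fluids, without a leader, was developed by Bewley, Temam and Ziane \cite{BTZ}. Hierarchical strategies with an exact controllability goal were studied for parabolic equations in \cite{AFS}. The two notions were combined for heat equations in \cite{HT}; see \cite{EOR} for a recent stochastic version.

The problem for \eqref{NS} and the result that we revisit are due to Montoya and de Teresa \cite{MT}, and we know of no other proof. They take the saddle point from \cite{BTZ}. They then derive a Carleman inequality for two coupled Stokes systems with one observation, building on \cite{FGIP,Guerrero,Gueye}, and finish with an inverse mapping theorem. The only controllability tools quoted in the present paper are two classical scalar Carleman inequalities with Dirichlet conditions.

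We use the standard theory of the Stokes and Navier--Stokes equations \cite{Temam}. Let $H$ and $V$ be the closures of the solenoidal test fields in $L^2(\Omega)^N$ and $H^1_0(\Omega)^N$. Let $P$ be the orthogonal projection onto $H$, let $A=-P\Delta$, and set
\[
X=L^2(0,T;H^2(\Omega)^N\cap V)\cap H^1(0,T;H)\hookrightarrow C([0,T];V)\cap L^2(0,T;L^\infty(\Omega)^N).
\]
A norm without subscript is that of $L^2(Q)$. For $f\in L^2(Q)^N$, we write $S_\pm f$ for the solution of $\pm u_t+Au=Pf$, with $u(0)=0$ for the sign $+$ and $u(T)=0$ for the sign $-$. The operators $S_\pm:L^2(Q)^N\to X$ are bounded, and they are adjoint to each other in $L^2(Q)^N$.

\subsection{The main problem}

Given an open set $\Oc_d\subset\Omega$, a target $y_d\in L^2(\Oc_d\times(0,T))^N$ and constants $\mu,\ell,\gamma>0$, the follower and the disturbance compete over
\[
J_r(\psi,v;h)=\frac\mu2\iint\limits_{\Oc_d\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint\limits_{\Oc\times(0,T)}\chi_\Oc|v|^2-\frac{\gamma^2}2\iint\limits_Q|\psi|^2 .
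\]
Here $y$ is a Leray--Hopf solution of \eqref{NS}. If $N=3$, one such solution is selected for each force, and our results hold for every selection. We identify two followers that agree where $\chi_\Oc>0$, since neither \eqref{NS} nor $J_r$ distinguishes them.

\begin{Definition}
For fixed $h$, a pair $(\overline\psi,\overline v)$ is a saddle point if
\[
J_r(\psi,\overline v;h)\le J_r(\overline\psi,\overline v;h)\le J_r(\overline\psi,v;h)
\qquad\forall\,(\psi,v)\in L^2(Q)^N\times L^2(\Oc\times(0,T))^N .
\]
\end{Definition}

The leader has to be chosen so that the state at the saddle point vanishes at time $T$.

\begin{teo}\label{main}
Let $\omega\cap\Oc_d\ne\emptyset$ and $T,\mu>0$. There are $\delta>0$ and a positive function $\rho(t)$, blowing up at $t=T$, with the following property. For every $M>0$ there are $\gamma_0,\ell_0$ such that, whenever $\gamma\ge\gamma_0$, $\ell\ge\ell_0$, $y_0\in V$ and
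\begin{equation}\label{data}
\|y_0\|_V\le\delta,\qquad\iint\limits_{\Oc_d\times(0,T)}\rho^2|y_d|^2\le M,
\end{equation}
there is a leader $h\in L^2(\omega\times(0,T))^N$ for which $J_r(\cdot,\cdot;h)$ has a unique saddle point. The associated solution $y$ of \eqref{NS} belongs to $X$ and satisfies $y(\cdot,T)=0$.
\end{teo}

\begin{Obs}\label{quant}
As in \cite[Theorem 1.1]{MT}, every target of finite weighted norm is allowed. The hypothesis $\omega\cap\Oc=\emptyset$ made there is not needed. There is one difference in the other direction: our $\gamma_0,\ell_0$ depend on $M$, although $\delta$ and $\rho$ do not. The statement in \cite{MT} introduces $\gamma_0,\ell_0$ before $y_d$, so that, read literally, one pair of thresholds would serve for arbitrarily large targets. We do not prove this uniformity. The argument of \cite{MT} does not give it either: it inverts near the origin a map whose value at the origin is $(0,\mu y_d1_{\Oc_d},0)$, and so it only reaches small targets.
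\end{Obs}

The proof has three steps.
\begin{itemize}
\item[a)] For large $\gamma,\ell$, a solution $(y,z)$ of the optimality system gives the unique saddle point.
\item[b)] A single Stokes equation can be controlled so that the state lies in the \emph{same} weighted space as the source. If the equation for $z$ had a control $k$ of its own, the coupling would therefore be a small perturbation.
\item[c)] The leader can add to $y$ any regular solenoidal field supported in $\omega\cap\Oc_d$. Although $k$ is not solenoidal, a rapidly oscillating addition reproduces $k$ on average, through the convection term in the equation for $z$.
\end{itemize}
Several ideas here are borrowed. Adding a control and then removing it is the fictitious control method \cite{GP,CL}. Reaching missing directions through the nonlinearity is the principle of Coron's return method \cite{Coron,CL}. The oscillations are the usual Lie bracket loops of geometric control; fast oscillations are used for fluids by Agrachev and Sarychev \cite{AS} and in the recent preprints \cite{G1,G2}. A contraction on a weighted source term appears in \cite{LTT}. We have not seen step c) applied to an optimality system before.

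Section 2 contains step a), and Section 3 contains steps b) and c). Theorem \ref{main} is proved in Section 4. Section 5 lists some questions, and two elementary lemmas are proved in the Appendix.

\section{The robust control problem}

Put $K=\gamma^{-2}-\ell^{-2}\chi_\Oc1_\Oc$ and $Dz=\nabla z+(\nabla z)^{\mathsf T}$. After projection onto $H$, the optimality system of \cite{MT} reads
\begin{equation}\label{OS}
\left\{\begin{array}{ll}
y_t+Ay+P[(y\cdot\nabla)y]=P[h1_\omega+Kz],&y(0)=y_0,\\[2pt]
-z_t+Az-P[(Dz)y]=\mu P[1_{\Oc_d}(y-y_d)],\quad&z(T)=0.
\end{array}\right.
\end{equation}
We only need to know that it is a sufficient condition.

\begin{lema}\label{saddle}
For every $R>0$ there is $\gamma_R$ with the following property. Let $\gamma,\ell\ge\gamma_R$, let $h$ be a leader, and let $(y,z)$ solve \eqref{OS} with $\|y\|_X+\|z\|_X\le R$. Then
\[
\overline\psi=\gamma^{-2}z,\qquad\overline v=-\ell^{-2}z1_\Oc
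\]
is the unique saddle point of $J_r(\cdot,\cdot;h)$, and its state is $y$.
\end{lema}

\begin{proof}
We omit $h$ from the notation. Let $y+u$ be a Leray--Hopf solution for $(\overline\psi+\psi,\overline v+v)$, and put $f=\psi+\chi_\Oc v$. Elements of $X$ are admissible test functions in its weak formulation. Testing with $y$ and using the energy inequality, as in the proof of weak--strong uniqueness \cite{Serrin}, we get
\[
\frac12\int_\Omega|u(t)|^2+\int_0^t\!\!\int_\Omega|\nabla u|^2\le\int_0^t\!\!\int_\Omega\big(f\cdot u+(u\cdot\nabla)u\cdot y\big).
\]
Since $y\in L^2(0,T;L^\infty(\Omega)^N)$, Gronwall's lemma gives $\|u\|_{L^2(0,T;V)}\le C_R\|f\|$. In particular, $y$ is the only state for $(\overline\psi,\overline v)$.

Testing the equation of $u$ with $z$ gives
\[
\iint_Qf\cdot z=\mu\iint_Q1_{\Oc_d}(y-y_d)\cdot u+\iint_Q(u\cdot\nabla)u\cdot z .
\]
Moreover $\ell^2\chi_\Oc\overline v\cdot v-\gamma^2\overline\psi\cdot\psi=-f\cdot z$. Expanding the squares in $J_r$, we obtain the identity
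\[
J_r(\overline\psi+\psi,\overline v+v)-J_r(\overline\psi,\overline v)
=\frac{\ell^2}2\|\chi_\Oc^{1/2}v\|^2-\frac{\gamma^2}2\|\psi\|^2
+\iint_Q\Big(\frac\mu21_{\Oc_d}|u|^2-(u\cdot\nabla)u\cdot z\Big).
\]
As $V\subset L^4(\Omega)^N$, the last integral has modulus at most
\[
C\big(1+\|z\|_{L^\infty(0,T;V)}\big)\|u\|^2_{L^2(0,T;V)}\le C_R\big(\|\psi\|^2+\|\chi_\Oc^{1/2}v\|^2\big).
\]
Let $\gamma^2,\ell^2>2C_R$. Taking $v=0$ shows that $\overline\psi$ is the only maximizer of $J_r(\cdot,\overline v)$. Taking $\psi=0$ shows that $\overline v$ is the only minimizer of $J_r(\overline\psi,\cdot)$. Finally, if $(\psi',v')$ is any saddle point, then
\[
J_r(\psi',\overline v)\le J_r(\overline\psi,\overline v)\le J_r(\overline\psi,v')\le J_r(\psi',v')\le J_r(\psi',\overline v).
\]
Equality holds throughout, so $\psi'=\overline\psi$ and $v'=\overline v$.
\end{proof}

\section{Controllability}

From now on we fix open balls $B_0\Subset B_1\Subset B_2\Subset\omega\cap\Oc_d$ and write $Q_0=B_0\times(0,T)$.

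\subsection{Carleman inequalities}

Let $\eta\in C^2(\overline\Omega)$ be positive in $\Omega$, zero on $\partial\Omega$, and without critical points in $\overline\Omega\setminus B_0$; see \cite{FI}. Let $\vartheta\in C^\infty([0,T])$ be symmetric about $T/2$, increasing on $[0,T/2]$, and equal to $t$ on $[0,T/4]$. For $\lambda,s\ge1$ put
\[
a(x)=e^{2\lambda\|\eta\|_\infty}-e^{\lambda\eta(x)},\qquad a^*=\max_{\overline\Omega}a,\qquad\tau(t)=\frac s{\vartheta(t)^8},\qquad w_0=\tau e^{-\tau a}.
\]

\begin{proposition}\label{carleman}
For every sufficiently large $\lambda$, and then every sufficiently large $s$, there is $C$ such that
\begin{equation}\label{car}
\|w_0u\|\le C\|w_0f\|+C\big\|w_0(|u|+|\nabla u|)\big\|_{L^2(Q_0)}
\end{equation}
whenever $u\in X$, $f\in L^2(Q)^N$ and $\pm u_t+Au=Pf$.
\end{proposition}

Sharper estimates of this kind are obtained in \cite{IPY,CIPY} from a parabolic inequality with nonzero boundary data. We follow their route through the vorticity. Since \eqref{car} is all we need, a cut--off and Hardy's inequality let us work with zero boundary data only. We quote the following two facts.

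\begin{lema}\label{scalar}
For every sufficiently large $\lambda$ there are $C$ and $s_0$ such that the following holds for all $s\ge s_0$.
\begin{itemize}
\item[i)] If $q\in L^2(0,T;H^1_0(\Omega))$ and $\pm q_t-\Delta q=f_0+\nabla\cdot f_1$ with $f_0\in L^2(Q)$, $f_1\in L^2(Q)^N$, then
\[
\|\tau^{1/2}e^{-\tau a}q\|\le C\big(\|\tau^{-1}e^{-\tau a}f_0\|+\|e^{-\tau a}f_1\|+\|\tau^{1/2}e^{-\tau a}q\|_{L^2(Q_0)}\big).
\]
\item[ii)] If $q\in H^1_0(\Omega)$ and $\Delta q=\nabla\cdot f_1$ with $f_1\in L^2(\Omega)^N$, then for each $t\in(0,T)$
\[
\|\tau e^{-\tau a}q\|_{L^2(\Omega)}\le C\big(\|\tau^{1/2}e^{-\tau a}f_1\|_{L^2(\Omega)}+\|\tau e^{-\tau a}q\|_{L^2(B_0)}\big).
\]
\end{itemize}
\end{lema}

Part i) goes back to Imanuvilov and Yamamoto \cite{IY}. With this time factor it is the case of zero boundary data of the main estimate in \cite{IPY}; the two signs are equivalent under $t\mapsto T-t$. Part ii) is \cite[Theorem A.1]{IP} with large parameter $\tau(t)$; see also \cite[Theorem 2.1]{BCD}.

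\subsection{Proof of Proposition \ref{carleman}}

In this proof the constants do not depend on $s$. We take $s$ so large that $\tau\ge1$, and we note that $\tau\ge s/C$ and $|\tau'|\le C\tau^{9/8}$. Since $w_0$ vanishes to infinite order at $t=0$ and $t=T$, a cut--off in time reduces the claim to the case where $u$ and $f$ vanish near these times. The function $d=a^*-a=e^{\lambda\eta}-1$ is comparable to the distance to $\partial\Omega$. Put
\[
\kappa=1-e^{-\tau d},\qquad\Lambda=\|\tau e^{-\tau a^*}\nabla u\| .
\]

Each component $\xi=\partial_iu_j-\partial_ju_i$ of the vorticity solves $\pm\xi_t-\Delta\xi=\nabla\cdot\tilde f$ with $|\tilde f|\le|f|$. The function $q=\kappa\xi$ vanishes on $\partial\Omega$ and satisfies
\[
\pm q_t-\Delta q=(\Delta\kappa\pm\kappa_t)\xi-\tilde f\cdot\nabla\kappa+\nabla\cdot(\kappa\tilde f-2\xi\nabla\kappa).
\]
We have $|\nabla\kappa|\le C\tau e^{-\tau d}$, $|\Delta\kappa|+|\kappa_t|\le C\tau^2e^{-\tau d}$ and $e^{-\tau a}\xi=e^{-\tau a}q+e^{-\tau a^*}\xi$. Hence Lemma \ref{scalar} i) yields
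\[
\|\tau^{1/2}e^{-\tau a}\xi\|\le C\big(\|w_0f\|+\Lambda+\|w_0\nabla u\|_{L^2(Q_0)}\big).
\]
Applying Lemma \ref{scalar} ii) to $\Delta u_j=\sum_i\partial_i(\partial_iu_j-\partial_ju_i)$ and integrating in time, we get
\begin{equation}\label{car1}
\|w_0u\|\le C\big(\|w_0f\|+\Lambda+\|w_0(|u|+|\nabla u|)\|_{L^2(Q_0)}\big).
\end{equation}

To estimate $\Lambda$, multiply the Stokes equation by $\tau^2e^{-2\tau a^*}u$. This weight depends only on $t$, and its derivative is at most $C\tau^{13/4}e^{-2\tau a^*}$ in modulus. Therefore
\[
\Lambda\le C\|w_0f\|+C\|\tau^{13/8}e^{-\tau a^*}u\|\le C\|w_0f\|+Cs^{-1/8}\|\tau^{7/4}e^{-\tau a^*}u\| .
\]
Considering separately $d\le\tau^{-3/4}$ and $d>\tau^{-3/4}$, we see that $\tau^{7/4}\le\tau/d+Ce^{\tau d}$. Hardy's inequality $\|u/d\|_{L^2(\Omega)}\le C\|\nabla u\|_{L^2(\Omega)}$ then gives
\[
\|\tau^{7/4}e^{-\tau a^*}u\|\le C(\Lambda+\|w_0u\|).
\]
For large $s$ it follows that $\Lambda\le C\|w_0f\|+Cs^{-1/8}\|w_0u\|$. Inserting this in \eqref{car1} and absorbing the last term proves \eqref{car}.\qed

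\subsection{Null controllability of the linear system}

Set $n=200$. The reason for a large $n$ is that each operation below loses a fixed number of powers of a time weight $\sigma$, while each product gains about $n/2$ of them.

Since $\min a/a^*\to1$ as $\lambda\to\infty$, we can fix $\lambda$ and $s$ in Proposition \ref{carleman} so that $\min a>(1-1/n)a^*$ and $\tau\ge1$. With $\bar t=\max(t,T/2)$, define
\[
w(x,t)=w_0(x,\bar t\,),\qquad\sigma(t)=e^{-\tau(\bar t)a^*/n},\qquad\text{so that}\qquad\sigma^n\le w\le C\sigma^{n-1}.
\]
The function $\sigma$ is Lipschitz and nonincreasing, with $0<\sigma\le1$ on $[0,T)$ and $\sigma(T)=0$. For $j\in\mathbb Z$ we introduce
\[
L_j=\sigma^jL^2(Q)^N,\qquad X_j=\sigma^jX,\qquad F=wL^2(Q)^N,\qquad\Uc=\sigma^{n-13}L^2(0,T;H^5_0(B_1)^N),
\]
with the natural norms; for instance $\|f\|_F=\|f/w\|$. The spaces $L_j$ and $X_j$ decrease with $j$, and $L_n\subset F\subset L_{n-1}$. The embeddings of $X$ give
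\begin{equation}\label{prod}
\big\|\sigma^{-i-j}|u|\,|\nabla\tilde u|\big\|\le C\|u\|_{X_i}\sup_{t<T}\sigma(t)^{-j}\|\tilde u(t)\|_V\le C\|u\|_{X_i}\|\tilde u\|_{X_j}.
\end{equation}

\begin{proposition}\label{linear}
There are bounded linear operators $\Cc_\pm:F\to\Uc$ such that $g\mapsto S_\pm(g+\Cc_\pm g)$ is bounded from $F$ into $F\cap X_{n-13}$.
\end{proposition}

\begin{proof}
Take $\zeta\in C_c^\infty(B_1)$ equal to $1$ on $B_0$. Let $f\in L^2(Q)^N$ and $u=S_\mp f$. For either sign, the energy estimate gives
\[
\|u\|_{L^2(\Omega\times(0,T/2))}\le C\|f\|_{L^2(\Omega\times(0,3T/4))}+C\|u\|_{L^2(\Omega\times(T/2,3T/4))}.
\]
Since $w_0\le Cw$, and $w_0=w$ for $t\ge T/2$, inequality \eqref{car} implies
\[
\|wu\|\le C\|wf\|+C\|\sigma^{n-1}\zeta u\|_{L^2(0,T;H^1)}.
\]
On $\mathbb R^N$ the Fourier transform gives $\|\phi\|_{H^1}\le\varepsilon\|\phi\|_{H^2}+\varepsilon^{-6}\|\phi\|_{H^{-5}}$ for all $\varepsilon>0$. We use this with $\phi=\zeta u(t)$ and $\varepsilon=\varepsilon_0\sigma(t)^2$. By Lemma \ref{weights} i) in the Appendix, $\|\sigma^{n+1}u\|_X\le C(\|wf\|+\|wu\|)$, so the $H^2$ term is absorbed when $\varepsilon_0$ is small. Thus
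\[
\|wu\|\le C\|\mathcal Tf\|_{\mathcal H},\qquad\mathcal Tf:=(wf,\sigma^{n-13}\zeta u)\in\mathcal H:=L^2(Q)^N\times L^2(0,T;H^{-5}(\mathbb R^N)^N).
\]

For $g\in F$, the functional $\mathcal Tf\mapsto\iint_Qg\cdot u$ therefore has norm at most $C\|g\|_F$ on the range of $\mathcal T$. Extend it by continuity, and by zero on the orthogonal complement of that range. It is represented by a pair $(b_1,b_2)\in L^2(Q)^N\times L^2(0,T;H^5(\mathbb R^N)^N)$, which depends linearly and boundedly on $g$. With $\Cc_\pm g=-\sigma^{n-13}\zeta b_2$, this means that
\[
\iint_Q(g+\Cc_\pm g)\cdot S_\mp f=\iint_Qwb_1\cdot f\qquad\forall f\in L^2(Q)^N .
\]
Hence $S_\pm(g+\Cc_\pm g)=wb_1\in F$. The bound in $X_{n-13}$ follows from Lemma \ref{weights} i).
\end{proof}

\begin{Obs}
Having the same space $F$ for source and state is what allows a small coupling to be absorbed. In the arXiv version of \cite{MT}, the step after (3.21) absorbs an integral with weight $e^{-2a_0s\alpha^*}$ into one with weight $e^{-2m_0s\alpha}\xi^3$, where $m_0>a_0+1$ (notation of that paper). The quotient of these weights is unbounded as $t\to T$, and we were unable to justify that step. Nothing here depends on it.
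\end{Obs}

\subsection{Removing the second control}

\begin{proposition}\label{osc}
With each $k\in\Uc$ one can associate solenoidal fields $Y,Z$, supported in $B_2$ and vanishing near $t=0$, such that
\begin{equation}\label{YZ}
-Z_t-\Delta Z=\mu Y
\end{equation}
and such that, with $E=(DZ)Y-k$, the map
\[
k\longmapsto(Y,Z,E,S_-E)\in X_{40}\times X_{40}\times L_{n-30}\times L_n
\]
is Lipschitz on bounded subsets of $\Uc$.
\end{proposition}

The last component is the important one. The error $E$ need not lie in $F$, but its effect $S_-E$ does.

\begin{proof}
Lemma \ref{algebra} in the Appendix provides solenoidal fields $W_m$ and first order operators $U_m$ with solenoidal values, $1\le m\le3N$, such that
\begin{equation}\label{bracket}
\sum_m\big[(DU_m\phi)W_m-(DW_m)U_m\phi\big]=\phi\qquad\forall\phi\in H^5_0(B_1)^N .
\end{equation}
Take $3N$ disjoint open subintervals of $(0,1)$. Choose smooth functions $\alpha_m,\beta_m$, compactly supported in the $m$th one, with $\int_0^1\alpha_m'\beta_m=-\mu$.

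Define a partition of $[0,T)$ by
\[
t_0=0,\qquad\sigma_i=\sigma(t_i),\qquad t_{i+1}=t_i+\frac{\sigma_i^{30}}{2\|\sigma'\|_\infty},\qquad I_i=[t_i,t_{i+1}).
\]
Indeed $t_{i+1}<T$ and $\sigma_i/2\le\sigma\le\sigma_i$ on $I_i$, and $t_i\to T$ because $\sigma>0$ on $[0,T)$. Let $k_i=\int_{I_i}k\,dt$. Since $n-13=187$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ki}
\|k_i\|_{H^5}\le\int_{I_i}\|k\|_{H^5}\,dt\le C\sigma_i^{202}\|k\|_\Uc .
\end{equation}
For $t\in I_i$ put $\theta=(t-t_i)/|I_i|$ and
\[
Z(t)=\sum_m\big[\sigma_i^{101}\alpha_m(\theta)\,W_m+\sigma_i^{-101}\beta_m(\theta)\,U_mk_i\big],
\]
and define $Y$ by \eqref{YZ}. The field $Z$ is smooth in $t<T$ and vanishes near each $t_i$. By \eqref{ki},
\begin{equation}\label{Zbound}
\|\partial_t^jZ(t)\|_{H^4}\le C(1+\|k\|_\Uc)\,\sigma(t)^{101-30j},\qquad j=0,1,2.
\end{equation}
Consequently $Y,Z\in X_{40}$, $E\in L_{n-30}$ and $(DZ)\Delta Z\in L_n$.

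Write
\[
E=-g-\mu^{-1}(DZ)\Delta Z,\qquad g=k+\mu^{-1}(DZ)Z_t .
\]
Terms of $Z$ with different $m$ have disjoint supports in time. Moreover $\int\alpha_m\alpha_m'=\int\beta_m\beta_m'=0$ and $\int\alpha_m\beta_m'=\mu$. Hence \eqref{bracket} gives
\[
\int_{I_i}(DZ)Z_t\,dt=-\mu\sum_m\big[(DU_mk_i)W_m-(DW_m)U_mk_i\big]=-\mu k_i ,
\]
that is, $g$ has mean zero on every $I_i$. For $t\in I_i$ we thus have $G(t):=\int_t^Tg=\int_t^{t_{i+1}}g$, and \eqref{ki}--\eqref{Zbound} yield
\[
\|G(t)\|_{L^2(\Omega)}\le C(1+\|k\|_\Uc)^2\sigma(t)^{202}.
\]
So $G\in L_{n+1}$, and Lemma \ref{weights} ii) and iii) show that $S_-E\in L_n$.

Finally, $Y,Z,E$ and $S_-E$ are polynomials of degree at most two in $k$. We have just shown that they are bounded on bounded sets, so they are Lipschitz on bounded sets.
\end{proof}

\section{Proof of the main result}

Take $\rho=\sigma^{-n}$ and assume \eqref{data}, with $\delta\le1$ still to be chosen. Then $\|1_{\Oc_d}y_d\|_F\le M^{1/2}$. The constants below are independent of $\gamma,\ell,y_0,y_d$, and only those written $C_M$ depend on $M$. Fix a smooth function $\nu(t)$ with $\nu(0)=1$ that vanishes near $T$, and put $f^0=\nu'e^{-tA}y_0$.

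\medskip
\noindent\textbf{Step 1: solving the equation for $z$.} For $f$ in the unit ball of $F$, define successively
\begin{gather*}
y^1=\nu e^{-tA}y_0+S_+(f+\Cc_+f),\qquad g=\mu1_{\Oc_d}(y^1-y_d),\\
k=\Cc_-g,\qquad z^1=S_-(g+k).
\end{gather*}
By Proposition \ref{linear}, these are continuous affine functions of $f$, and
\begin{equation}\label{y1}
\|y^1\|_{F\cap X_{n-13}}\le C(\|f\|_F+\|y_0\|_V),\qquad\|k\|_\Uc+\|z^1\|_{F\cap X_{n-13}}\le C_M .
\end{equation}
Let $Y,Z,E$ be associated with $k$ by Proposition \ref{osc}, and set
\[
y=y^1+Y\in X_{40},\qquad z=z^1+Z+r .
\]
By \eqref{YZ}, and because $B_2\subset\Oc_d$, the second line of \eqref{OS} holds exactly when
\begin{equation}\label{r}
-r_t+Ar-P[(Dr)y]=P[E+E_1],\quad r(T)=0,\qquad\text{where }E_1=(DZ)y^1+(Dz^1)y .
\end{equation}
By \eqref{prod}, $\|E_1\|_{L_n}\le C_M$.

Equation \eqref{r} is linear in $r$. Multiplying it by $Ar$ gives
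\[
-\frac d{dt}\|\nabla r\|^2_{L^2(\Omega)}+\|Ar\|_{L^2(\Omega)}^2\le C\|y\|^2_{L^\infty(\Omega)}\|\nabla r\|_{L^2(\Omega)}^2+C\|E+E_1\|^2_{L^2(\Omega)} .
\]
By the Galerkin method and Gronwall's lemma, it has a unique solution $r\in X$, with $\|r\|_X\le C_M$ and
\begin{equation}\label{rb}
\|r(t)\|_V\le C_M\|E+E_1\|_{L^2(\Omega\times(t,T))}\le C_M\,\sigma(t)^{n-30}\|E+E_1\|_{L_{n-30}} .
\end{equation}
Since $y\in X_{40}$, \eqref{prod} now gives $(Dr)y\in L_n$. By Proposition \ref{osc} and Lemma \ref{weights} ii),
\begin{equation}\label{rF}
r=S_-E+S_-\big(E_1+(Dr)y\big)\in L_n\subset F,\qquad\|r\|_F\le C_M .
\end{equation}

Let $\tilde f$ be a second point of the unit ball, and mark the corresponding objects with a tilde. Then $r-\tilde r$ solves \eqref{r} with source
\[
(E-\tilde E)+(E_1-\tilde E_1)+(D\tilde r)(y-\tilde y),
\]
whose norm in $L_{n-30}$ is at most $C_M\|f-\tilde f\|_F$. As in \eqref{rb}, $\|(r-\tilde r)(t)\|_V\le C_M\sigma(t)^{n-30}\|f-\tilde f\|_F$. Subtracting the two formulas \eqref{rF} and using \eqref{prod}, we get $\|r-\tilde r\|_F\le C_M\|f-\tilde f\|_F$.

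In summary, on the unit ball of $F$ the map $f\mapsto z^1+r\in F$ is bounded by $C_M$ and $C_M$--Lipschitz. Moreover $\|y\|_X+\|z\|_X\le R$ for some $R=R(M)$. Nothing so far involves $\gamma$ or $\ell$.

\medskip
\noindent\textbf{Step 2: the fixed point.} Define
\[
\Phi(f)=K(z^1+r)-(y^1\cdot\nabla)y^1-f^0 .
\]
Let $\delta\le\varepsilon\le1$. By Step 1, \eqref{prod} and \eqref{y1}, there is $C_0\ge1$, independent of $M$, $\varepsilon$ and $\delta$, such that on the ball $\|f\|_F\le\varepsilon$
\[
\|\Phi(f)\|_F\le C_M\|K\|_\infty+C_0(\varepsilon^2+\delta),\qquad\operatorname{Lip}\Phi\le C_M\|K\|_\infty+C_0\varepsilon .
\]
Choose $\varepsilon=1/(4C_0)$ and $\delta=\varepsilon^2$. Then choose $\gamma_0=\ell_0\ge\gamma_R$, with $\gamma_R$ from Lemma \ref{saddle}, so large that $C_M\|K\|_\infty\le\varepsilon/2$ for all $\gamma,\ell\ge\gamma_0$. For such $\gamma,\ell$, the map $\Phi$ is a contraction of this ball into itself. Let $f$ be its fixed point.

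\medskip
\noindent\textbf{Step 3: the leader.} The relation $f=\Phi(f)$ gives
\[
y^1_t+Ay^1+P[(y^1\cdot\nabla)y^1]=P[\Cc_+f+K(z^1+r)],\qquad y^1(0)=y_0 .
\]
Hence $(y,z)$ also satisfies the first line of \eqref{OS}, with
\[
h=\Cc_+f+Y_t-\Delta Y+(Y\cdot\nabla)y+(y^1\cdot\nabla)Y-KZ .
\]
This field belongs to $L^2(Q)^N$ and is supported in $B_2\subset\omega$. By Lemma \ref{saddle}, $J_r(\cdot,\cdot;h)$ has a unique saddle point, whose state is $y$. The pressure is recovered from the Helmholtz decomposition. Finally, $y\in X_{40}$ implies $\|y(t)\|_V\le C_M\sigma(t)^{40}$, so $y(\cdot,T)=0$. Theorem \ref{main} is proved.\qed

\section{Conclusion and open problems}

The hypothesis $\omega\cap\Oc_d\ne\emptyset$ served only to give the oscillating field $Y$ a place where it can be produced by the leader and seen by the follower. Three questions are not answered by our argument.
\begin{itemize}
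\item Can $\gamma_0$ and $\ell_0$ be taken independent of $M$ (Remark \ref{quant})? For fixed $\gamma,\ell$ and large targets the force $Kz$ need not be small, so this is a question of global controllability.
\item Proposition \ref{osc} relies on the convection term. It gives no result for the linear Stokes game with a single leader, and its fields $W_m$ are present even when $y_0$ and $y_d$ vanish. Is there a comparably short argument for the linear game?
\item What happens when $\omega\cap\Oc_d=\emptyset$?
\end{itemize}

\section{Appendix: some technical results}

\begin{lema}\label{weights}
Let $g\in L^2(Q)^N$ and $G(t)=\int_t^Tg$. Whenever the right--hand sides are finite,
\begin{itemize}
\item[i)] $\|S_\pm g\|_{X_j}\le C_j(\|g\|_{L_j}+\|S_\pm g\|_{L_{j+1}})$ for $j\in\mathbb Z$;
\item[ii)] $\|S_-g\|_{L_j}\le T\|g\|_{L_j}$ for $j\ge0$;
\item[iii)] $\|S_-g\|_{L_n}\le C\|G\|_{L_{n+1}}$.
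\end{itemize}
\end{lema}

\begin{proof}
i) Let $u=S_\pm g$ and $\varrho=(\sigma+\varepsilon)^{-j}$. Then $\varrho u=S_\pm(\varrho g\pm\varrho'u)$ and $|\varrho'|\le C_j(\sigma+\varepsilon)^{-j-1}$. Use the boundedness of $S_\pm:L^2(Q)^N\to X$ and let $\varepsilon\to0$.

ii) Since $\sigma$ is nonincreasing, $\|S_-g(t)\|_{L^2(\Omega)}\le\int_t^T\|g\|_{L^2(\Omega)}\le T^{1/2}\sigma(t)^j\|g\|_{L_j}$.

iii) Integrating the equation of $S_-g$ over $(t,T)$ shows that $\int_t^TS_-g=S_-G(t)$. Hence $S_-g=PG-AS_-G$. By i) and ii), $\|S_-G\|_{X_n}\le C\|G\|_{L_{n+1}}$.
\end{proof}

\begin{lema}\label{algebra}
There are solenoidal fields $W_m\in C_c^\infty(B_2)^N$ and bounded linear operators $U_m:H^5_0(B_1)^N\to H^4_0(B_1)^N$ with solenoidal values, $1\le m\le3N$, such that \eqref{bracket} holds.
\end{lema}

\begin{proof}
By linearity it suffices to produce $\varphi e_j$ with three pairs, for a scalar $\varphi\in H^5_0(B_1)$ and each basis vector $e_j$. Pick $i\ne j$ and write $\nabla^\perp q=(\partial_jq)e_i-(\partial_iq)e_j$, which is always solenoidal. Let $\zeta_1\in C_c^\infty(B_2)$ equal $1$ on $B_1$. For $m=0,1,2$ set
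\[
W_m=\nabla^\perp\Big(\frac{\zeta_1x_j^{m+1}}{m+1}\Big),\qquad u_m=c_m\nabla^\perp(x_j^{2-m}\varphi),\qquad(c_0,c_1,c_2)=\Big(\frac14,-\frac12,\frac14\Big).
\]
The operators $U_m$ are the maps $\varphi\mapsto u_m$. On $B_1$ we have $W_m=x_j^me_i$ and $DW_m=mx_j^{m-1}\Theta$, where $\Theta=e_i\otimes e_j+e_j\otimes e_i$. Since $\sum c_m=\sum mc_m=0$ and $\sum m(2-m)c_m=-1/2$, the product rule gives
\[
\sum_mx_j^mu_m=0,\qquad\sum_mmx_j^{m-1}u_m=-\tfrac12\varphi e_i .
\]
Differentiating the first identity and using the second, we find $\sum_mx_j^mDu_m=\frac12\varphi\Theta$. As $\Theta e_i=e_j$, it follows that
\[
\sum_m(Du_m)W_m=\tfrac12\varphi e_j,\qquad\sum_m(DW_m)u_m=-\tfrac12\varphi e_j .
\]
The difference of these sums is $\varphi e_j$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} A.~A. Agrachev and A.~V. Sarychev, Solid controllability in fluid dynamics, arXiv:math/0701818.
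\bibitem{AFS} F.~D. Araruna, E. Fern\'andez-Cara and M.~C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.
\bibitem{BCD} M. Badra, F. Caubet and J. Dard\'e, Stability estimates for Navier--Stokes equations and application to inverse problems, arXiv:1609.03819.
\bibitem{BTZ} T.~R. Bewley, R. Temam and M. Ziane, A general framework for robust control in fluid mechanics, \emph{Physica D} 138 (2000), 360--392.
\bibitem{CIPY} M. Choulli, O.~Yu. Imanuvilov, J.-P. Puel and M. Yamamoto, Inverse source problem for linearized Navier--Stokes equations with data in arbitrary sub-domain, \emph{Appl. Anal.} 92 (2013), 2127--2143.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, American Mathematical Society, 2007.
\bibitem{CL} J.-M. Coron and P. Lissy, Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components, \emph{Invent. Math.} 198 (2014), 833--880.
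\bibitem{EOR} A. Elgrou, O. Oukdach and A. Rhandi, A hierarchical robust control strategy for stochastic Kuramoto--Sivashinsky--Korteweg--de Vries equations, arXiv:2604.10714.
\bibitem{FGIP} E. Fern\'andez-Cara, S. Guerrero, O.~Yu. Imanuvilov and J.-P. Puel, Local exact controllability of the Navier--Stokes system, \emph{J. Math. Pures Appl.} 83 (2004), 1501--1542.
\bibitem{FI} A.~V. Fursikov and O.~Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GP} M. Gonz\'alez-Burgos and R. P\'erez-Garc\'ia, Controllability results for some nonlinear coupled parabolic systems by one control force, \emph{Asymptot. Anal.} 46 (2006), 123--162.
\bibitem{Guerrero} S. Guerrero, Controllability of systems of Stokes equations with one control force: existence of insensitizing controls, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 24 (2007), 1029--1054.
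\bibitem{Gueye} M. Gueye, Insensitizing controls for the Navier--Stokes equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 30 (2013), 825--844.
\bibitem{HT} V. Hern\'andez-Santamar\'ia and L. de Teresa, Robust Stackelberg controllability for linear and semilinear heat equations, \emph{Evol. Equ. Control Theory} 7 (2018), 247--273.
\bibitem{IP} O.~Yu. Imanuvilov and J.-P. Puel, Global Carleman estimates for weak solutions of elliptic nonhomogeneous Dirichlet problems, \emph{Int. Math. Res. Not.} 2003, no.~16, 883--913.
\bibitem{IPY} O.~Yu. Imanuvilov, J.-P. Puel and M. Yamamoto, Carleman estimates for parabolic equations with nonhomogeneous boundary conditions, \emph{Chin. Ann. Math. Ser. B} 30 (2009), 333--378.
\bibitem{IY} O.~Yu. Imanuvilov and M. Yamamoto, Carleman inequalities for parabolic equations in Sobolev spaces of negative order and exact controllability for semilinear parabolic equations, \emph{Publ. Res. Inst. Math. Sci.} 39 (2003), 227--274.
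\bibitem{LTT} Y. Liu, T. Takahashi and M. Tucsnak, Single input controllability of a simplified fluid--structure interaction model, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 20--42.
\bibitem{MT} C. Montoya and L. de Teresa, Robust Stackelberg controllability for the Navier--Stokes equations, arXiv:1708.04648.
\bibitem{Serrin} J. Serrin, The initial value problem for the Navier--Stokes equations, in \emph{Nonlinear Problems}, University of Wisconsin Press, 1963, 69--98.
\bibitem{Temam} R. Temam, \emph{Navier--Stokes Equations: Theory and Numerical Analysis}, AMS Chelsea, 2001.
\bibitem{G1} \emph{Global controllability of the Navier--Stokes equations with no-slip walls}, preprint, arXiv:2612.21185.
\bibitem{G2} \emph{Small time global controllability of Navier--Stokes equations}, preprint, arXiv:2612.24492.
\end{thebibliography}

\end{document}
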